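# The Upload–Download Trade-off of Information-Theoretically Secure LoRA Aggregation with Heterogeneous Client Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches allow LoRA updates of different ranks to be aggregated securely, but every client must then upload a full sketch. We ask whether interaction removes this cost. We study exact aggregation over a finite field, with information-theoretic privacy against a federator that colludes with all but two clients. When the sketch width equals the largest client rank, we prove a conservation law. Up to lower-order terms, a client can save a fraction $\alpha$ of the sketch only if every client of the largest rank downloads a fraction $\alpha$ of its data. This holds for nonlinear protocols with any number of rounds and any correlated keys. A protocol with a trusted dealer matches the law, up to explicit additive terms, for very large layers and factors in general position. The same converse shows that securely shuffling $N$ items of $b\ge\log_2N$ bits needs $\Omega(N^{3/2}b)$ bits of communication. For perfectly secure linear protocols, the optimum is exactly $N^2b$.

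## 1 Introduction

In federated low-rank adaptation (LoRA) [1], client $i$ holds an update $B_iA_i$ of rank $r_i$ to a $d\times s$ layer. Averaging the factors does not average the products, and factors of different ranks have different shapes. SeFoRA, by Xia, Jahani-Nezhad, Bakshi and Bitar [2], avoids both problems by adding two-sided linear sketches [3] of the products. The sketch width $m$ is set by the largest client rank. Because the federator only adds, secure aggregation [4] can hide the individual updates. Two challenges remain.

**Challenge 1: Sketch-sized uploads.** A client with $r_i(d+s)$ parameters uploads about $m(d+s)$ symbols. Xia et al. suggest that such a client send its factors instead, which reveals its update. They leave a better balance of communication to future work.

**Challenge 2: Interaction.** A protocol may use many rounds, in which clients process one another's masked data. A lower bound on a single masked message does not cover such protocols.

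**Closely related work.** The capacity of secure summation is known for unstructured inputs, including with interaction [5, 6]. For structured inputs, Sun [7] and Chen et al. [8] show that privacy inflates the messages of one-round protocols. Wang et al. [9] bound what one linear aggregation of fixed width can observe in federated LoRA, and they explicitly leave out nonlinear and multi-round schemes. Damgård, Larsen and Nielsen [10] prove lower bounds for interactive protocols with preprocessing, for specially constructed functions. Appendix A gives more context.

**Our contributions.** All results concern information-theoretic privacy against passive coalitions. Unless stated otherwise, a coalition may include the federator and all but two clients.

1. We prove an inequality between uploads and downloads for every interactive protocol that securely computes a sum (Theorem 1). It tolerates errors in correctness and privacy.
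2. We determine the asymptotic trade-off for LoRA sketches (Theorem 2 and Corollary 1). Suppose that $n$ clients have rank $k$, at least one has rank $m$, and $k\ll m\ll nk$. If the weak clients upload a fraction $\theta$ of the sketch, the optimal maximum download is $(1-\theta+o(1))nk(d+s)$. Achievability needs a dealer, $d,s\to\infty$, and factors in general position.
3. With perfect security on all inputs and average download $o(N)$, masking the sketch minimizes the average upload as the number $N$ of clients grows. Exact aggregation of the products then requires uploads as large as the full layer (Corollary 2).
4. For secure shuffling of long items with at least $h$ honest clients, $\sqrt N\le h\le N/2$, the optimal total communication is $\Theta(N^2b/h)$. For smaller $h$ we prove $\Omega(N^{3/2}b)$. For perfectly secure linear protocols with $h=2$, it is exactly $N^2b$ (Corollary 3 and Theorem 3).

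## 2 Setup and Problem Formulation

Let $\mathbb F$ be a field with $q$ elements. Lengths, entropies and unmarked logarithms use base $q$. We write $H_{\mathrm b}$ for the binary entropy function and $x^+=\max(x,0)$. A set used as a subscript collects random variables, or sums numbers and subspaces. The subscript $-S$ refers to all parties outside $S$.

**Aggregation objective.** Client $i\in[N]$ holds $B_i\in\mathbb F^{d\times r_i}$ and $A_i\in\mathbb F^{r_i\times s}$. The ranks satisfy $1\le r_i\le m$ and are public. Put $R=\sum_ir_i$. Given public matrices $\Omega\in\mathbb F^{s\times m}$ and $\Psi\in\mathbb F^{m\times d}$ of rank $m$, the federator must obtain

$$Y=\sum_iB_iA_i\Omega,\qquad Z=\sum_i\Psi B_iA_i .$$

This is the finite-field form of one aggregation step of SeFoRA. Weights are absorbed into the factors, terms known to the federator are dropped, and the two sketches have equal width. An input is *in general position* if $\sum_iB_iA_i$ has rank $R$. Uniformly random factors fail this condition with probability at most $q^{R-d}+q^{R-s}$.

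**Protocols.** A dealer distributes keys $K=(K_0,\dots,K_N)$, with $K_0$ going to the federator. The keys take finitely many values, are independent of the inputs, and contain all randomness. They may be arbitrarily correlated.

The parties exchange messages of fixed lengths in a fixed order. Each message is a function of the sender's key, input and previously received messages. All messages go to or from the federator. This loses no generality, since a private message between clients can be relayed under a one-time pad.

Client $i$ uploads $U_i$ symbols and downloads $D_i$ symbols. The averages over clients are $\bar U$ and $\bar D$. Distribution of the next global adapter is not counted.

**Security.** For a set $S$ of honest clients, the coalition's *view* consists of all messages, the keys $K_{-S}$ including $K_0$, and the inputs outside $S$. Let $h\ge2$. A protocol is *$(h,\varepsilon)$-secure on a set $\mathcal G$ of inputs* if the following hold.

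- On every input in $\mathcal G$, the output is wrong with probability at most $\varepsilon$.
- If $|S|\ge h$, and two inputs in $\mathcal G$ agree outside $S$ and have the same output, then their views are within total variation distance $\varepsilon$.

Adding zero-sum masks to the sketches is $(2,0)$-secure on all inputs. It needs no download, and its upload is the dimension $m(d+s-m)$ of the space of sketches.

> **Research question:** Can a low-rank client upload less than a full sketch without losing privacy, and what must the other clients pay for it?

## 3 Our Algorithm

We describe the computation of $Y=\sum_iB_iC_i$, where $C_i=A_i\Omega$. An independent run with $A_i^\top$ and $(\Psi B_i)^\top$ computes $Z^\top$.

Let $E=\mathbb F^R$ have basis $e_1,\dots,e_R$. Client $i$ owns $r_i$ of these indices, whose basis vectors span $E_i$. Stack the $C_i$ into $C\in\mathbb F^{R\times m}$, and let $g:E\to\mathbb F^m$ send $e_a$ to row $a$ of $C$. A linear map acts as the identity on tensor factors that it does not mention.

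**Coded caching as a linear map [11].** For $0\le p\le R$, let $M$ have a basis $f_P$ indexed by the $p$-subsets of $[R]$. Let $M^{(i)}$ be spanned by those $f_P$ for which $P$ contains an index of client $i$. Define $\Pi$ on $E\otimes M$ by

$$\Pi(e_a\otimes f_P)=\begin{cases}0,&a\in P,\\ \sum_{c\in P\cup\{a\}}e_c\otimes f_{(P\cup\{a\})\setminus\{c\}},&a\notin P.\end{cases}$$

Then

$$\frac{\dim M^{(i)}}{\dim M}\le\frac{r_ip}{R},\qquad \frac{\operatorname{rank}\Pi}{\dim M}\le\frac{R-p}{p+1},\qquad (I-\Pi)(E_i\otimes M)\subseteq E\otimes M^{(i)}.\tag{1}$$

The first claim is a union bound. The second holds because the image is spanned by $\binom R{p+1}$ vectors. For the third, every subset appearing in $(I-\Pi)(e_a\otimes f_P)$ contains $a$.

### 3.1 Layered aggregation

**Initialization.** Put $L=\lfloor\log_2m\rfloor+1$ and $m_t=m2^{-t}$. For $t\in[L]$, let $M_t$ and $\Pi_t$ be the objects above with $p_t=\min(R,\lfloor R/m_t\rfloor)$. From now on, $M=M_1\otimes\cdots\otimes M_L$, and $M_{<t}$, $M_{\ge t}$, $M_{>t}$ denote partial products. Define

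$$\mathcal L_t=\operatorname{im}(\Pi_1\cdots\Pi_{t-1})\subseteq E\otimes M_{<t},\qquad V_{t,i}=\mathcal L_t\otimes M_t^{(i)}\otimes M_{>t}.$$

Here $\mathcal L_1=E$. Also $\mathcal L_{L+1}=0$, because $p_L=R$.

The rows of the $B_i$ are processed in blocks of $\dim M$ rows, in parallel and with independent keys. In one block, client $i$ holds $x_i\in E_i\otimes M$. The target is $y=\sum_igx_i$ in $\mathcal Y=\mathbb F^m\otimes M$. Each client is publicly designated *light* or *heavy* for the block, and $\mathcal I$ is the set of light clients.

At level $t$, client $i$ sends an element of a subspace $\mathcal B_{t,i}$ of a public space $\mathcal B_t$. Each level also has a map $\Gamma_t:\mathcal B_t\to\mathcal Y$.

| Level | $\mathcal B_t$ | $\mathcal B_{t,i}$, light | $\mathcal B_{t,i}$, heavy | $\Gamma_t$ |
|---|---|---|---|---|
| $L+1$ | $E_{\mathcal I}\otimes M$ | $E_i\otimes M$ | $0$ | $g$ |
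| $2\le t\le L$ | $\mathcal L_t\otimes M_{\ge t}$ | $V_{t,i}$ | $0$ | $g\gamma_t$ |
| $1$ | $\mathcal Y$ | $\mathbb F^m\otimes M_1^{(i)}\otimes M_{>1}$ | $\mathcal Y$ | $I$ |

The dealer draws each $\gamma_t$ uniformly from $\mathrm{GL}(\mathcal L_t)$. Client $i$ receives uniform pads $\kappa_{t,i}\in\mathcal B_{t,i}$ and uniform linear maps $\Theta^i_{t,t'}:\mathcal B_{t'}\to\mathcal B_{t,i}$ for $t'>t$. All these choices are independent.

Assume for now that the dealer knows $g$. The federator receives

$$\Lambda_t=\Gamma_t-\sum_{t'<t}\sum_i\Gamma_{t'}\Theta^i_{t',t},\qquad \kappa_0=\sum_{t,i}\Gamma_t\kappa_{t,i}.$$

**Client per-round computation.** A light client sets $\xi_{L+1,i}=x_i$, and a heavy client sets $\xi_{1,i}=gx_i$. All other $\xi_{t,i}$ are zero. For $t=L+1,\dots,1$, client $i$ uploads

$$w_{t,i}=\xi_{t,i}+\kappa_{t,i}+\sum_{t'>t}\Theta^i_{t,t'}\beta_{t'}.\tag{2}$$

**Federator aggregation and communication.** The federator computes $\beta_t=\sum_iw_{t,i}$ and sends it to all clients if $t\ge2$. It finally outputs

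$$\sum_t\Lambda_t\beta_t-\kappa_0=\sum_{t,i}\Gamma_t\xi_{t,i}=y.\tag{3}$$

**Private coefficients.** The dealer does not in fact know $C$. We remove that assumption with a one-time truth table [12].

The dealer draws a uniform permutation $\sigma$ of $\mathbb F^{R\times m}$. For each matrix $c$ in that space, it prepares independent keys for the coefficients $c$ and distributes them under the label $\sigma(c)$. It also draws a uniform $\Sigma\in\mathbb F^{R\times m}$. Client $i$ receives its rows $\Sigma_i$ and a uniform additive share of the table $c\mapsto\sigma(c-\Sigma)$.

Two preliminary rounds follow. The clients first publish $C+\Sigma$, and then their shares of the table at that point. Everyone learns $\sigma(C)$ and uses the keys with that label. These rounds cost $O(Rm)$ symbols per client.

## 4 Theoretical Analysis and Insights

The converse applies to a general class of sums.

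**Assumption 1 (Sums of tokens).** The input $X_i$ of client $i$ is a list of $r_i$ tokens from a finite set $\mathcal T$ with $|\mathcal T|\ge2$. The output is the sum of $\phi(T)$ over all tokens $T$, where $\phi$ maps $\mathcal T$ into an abelian group.

For LoRA, a token is a column of $B_i$ together with the matching row of $A_i$, and $\phi$ sketches their product.

**Assumption 2 (Security).** The protocol is $(h,\varepsilon)$-secure on a set $\mathcal G$ that is invariant under permutations of the tokens. Independent uniform tokens lie outside $\mathcal G$ with probability at most $\delta$, and $\varepsilon'=\varepsilon+\delta\le1/2$.

For independent uniform tokens, define

$$\eta_z=H\big(\phi(T_1)+\cdots+\phi(T_z)\big),\qquad \Delta_z=2z\big(\varepsilon'\log|\mathcal T|+H_{\mathrm b}(\varepsilon')\big).$$

Thus $\Delta_z=0$ under perfect security on all inputs.

**Lemma 1.** For LoRA sketches and $z\le\min(m,d,s)$, we have $\eta_z\ge\big(z-\frac1{q-1}\big)(d+s-2z)$.

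**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $J\subseteq[N]$ satisfy $|J|\ge h-1$, and let $z$ be an integer with $r_i\le z\le r_i+r_J$ for all $i\notin J$. Then

$$D_J\ \ge\ \sum_{i\notin J}\frac{r_i}{z}\,\big(\eta_z-\Delta_z-U_i\big)^+ .$$

The proof is in Appendix B.1. It considers the honest set $J\cup\{i\}$. If the messages to and from $J$ say little about the tokens of $i$, privacy forces them to say equally little about the tokens of $J$ itself. The upload of $i$ must then supply almost all the information in the honest sum.

**Theorem 2.** Put $\lambda_i=r_i(5+2\log_2(m/r_i))$. For any $\alpha_1,\dots,\alpha_N\in[0,1]$, there is a protocol with $\lfloor\log_2m\rfloor+4$ rounds that is always correct, is $(2,0)$-secure on inputs in general position, and satisfies

$$U_i\le\big((1-\alpha_i)m+\alpha_i\lambda_i\big)(d+s)+c,\qquad D_i\le\Big(m+\sum_l\alpha_lr_l\Big)(d+s)+c .$$

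The constant $c$ depends only on $R$ and $m$.

To compare the two theorems, divide message lengths by $d+s$ and let $d,s\to\infty$. We call the resulting limits *rates*. In statements about rates, security is required in general position, with $\varepsilon\to0$.

**Corollary 1 (The trade-off).** Let $h=2$, and let client $j$ have rank $m$.

(a) The upload rates $\rho_i^\uparrow$ and the download rate $\rho_j^\downarrow$ satisfy

$$\rho_j^\downarrow\ \ge\ \sum_{i\ne j}r_i\Big(1-\frac{\rho_i^\uparrow+1/(q-1)}{m}\Big)^+ .$$

(b) Fix $\theta\in(0,1]$. Suppose that $n$ clients have rank $k$ and upload at rate at most $\theta m$. Suppose that the others have rank $m$ and upload at rate at most $m$. As $k/m\to0$ and $m/(nk)\to0$, the least possible maximum download rate is

$$(1-\theta+o(1))\,nk .$$

The optimal trade-off is therefore a straight line. In this regime, saving any fixed fraction of the sketch forces a download proportional to the number of weak clients. The next corollary needs no client of rank $m$.

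**Corollary 2 (Total traffic).**

(a) Suppose Assumptions 1 and 2 hold and all $r_i=k$. For every integer $n\ge2$ with $n\max(n,h)\le N$,

$$\bar U+2\bar D\ge\eta_{nk}-\Delta_{nk}.$$

If $h\le n$, the factor $2$ can be dropped.

(b) For LoRA with all $r_i=k$ and $m\le Nk$, put $n=\min(\lfloor m/k\rfloor,\lfloor N/h\rfloor)$. If $2\le n\le\sqrt N$, the optimal rate of $\bar U+\bar D$ lies between $(nk-1)/2$ and $9nk$. If also $h=2$ and $m=nk$, it lies between $m-1/(q-1)$ and $m$.

(c) Fix $q,d,s,m,h$, allow arbitrary ranks, and let $N\to\infty$. Protocols that are $(h,0)$-secure on all inputs and have $\bar D=o(N)$ satisfy

$$\bar U\ge m(d+s-m)-o(1).$$

Masking the sketch attains the bound in (c). For $m=\min(d,s)$, the sketch is equivalent to $\sum_iB_iA_i$, and the bound becomes $ds-o(1)$ even for clients of rank one.

In *secure shuffling*, each client holds an item in $\mathbb F^b$ and the federator learns only the multiset of items. This is a sum of indicator vectors, so Theorem 1 applies.

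**Corollary 3 (Shuffling).** Suppose that $n=\lfloor N/\max(h,\sqrt N)\rfloor\ge2$. Every shuffle that is $(h,\varepsilon)$-secure on all inputs, with $\varepsilon\le1/2$, satisfies

$$\sum_i(U_i+D_i)\ge\tfrac12Nn\big((1-2\varepsilon)b-\log n-2H_{\mathrm b}(\varepsilon)\big).$$

Conversely, there is an $(h,0)$-secure shuffle with total traffic at most $N(1+4N/h)b+O_N(1)$.

For long items, these bounds match up to constants when $\sqrt N\le h\le N/2$. For $h=2$ we close the gap among linear protocols.

A shuffle is *linear* if each message, and the federator's output list, is affine in that party's input and received messages. The coefficients may depend arbitrarily on the party's key. Item $i$ must appear at position $\pi(i)$ of the list, for a permutation $\pi$ determined by $K$.

**Theorem 3.** If $q^b\ge N$, the minimum of $\sum_i(U_i+D_i)$ over linear shuffles that are $(2,0)$-secure on all inputs is exactly $N^2b$.

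## 5 Conclusion

Under information-theoretic privacy against large coalitions, the sketch-sized upload of SeFoRA can be reduced only by increasing downloads. When some client has rank $m$, we determined the asymptotic exchange rate between the two.

The results have several limitations. The converse concerns exact finite-field aggregation and does not cover computational security. The protocol of Theorem 2 establishes tightness but is not practical: its block length and key size are exponentially large in the ranks, and it adds work at the federator. Outside general position, it can reveal the joint row space of the honest $A_i\Omega$ and the joint column space of the honest $\Psi B_i$. We do not know whether this leakage can be avoided at the same rates, or whether Theorem 3 extends to nonlinear protocols.

## Appendix A: Related Work

**Interactive protocols.** Sami and Güler [13] use preprocessing and an exchange of masked updates to reduce the online cost of clustered aggregation. Lemma 5 below adapts packed secret sharing [14]. The map in (1) is the caching scheme of Maddah-Ali and Niesen [11], which Wan et al. [15] extended to linear demands. Its repeated use was suggested by retrospective interference alignment [16].

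**Lower bounds.** Data, Prabhakaran and Prabhakaran [17] use entropy inequalities to bound secure computation among three parties. Our converse combines two standard tools, the rectangle property of transcripts and Han's inequality, with the symmetry imposed by privacy. The anonymity bounds in [18, 19] concern restricted classes of protocols that forward packets. The upper bound in Theorem 3 is Chaum's protocol [20].

## Appendix B: Proofs

We use two entropy facts. The first is Han's inequality [21]. For $T=(T_1,\dots,T_z)$, any variable $V$, and a uniform $r$-subset $Q$ of $[z]$,

$$\mathbb E_Q\,H(T_Q\mid T_{[z]\setminus Q},V)\le\frac rz\,H(T\mid V).\tag{4}$$

Indeed, the expected terms of the chain rule in a random order are nonincreasing, and the left side is the sum of the last $r$ terms.

The second is continuity [22]. Suppose that $(X,V)$ and $(X',V')$ are within total variation distance $\varepsilon'\le1/2$, and that $X,X'$ take values in a set of size $a\ge2$. Then

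$$|H(X\mid V)-H(X'\mid V')|\le\varepsilon'\log a+H_{\mathrm b}(\varepsilon').\tag{5}$$

*Proof of Lemma 1.* Changes of basis preserve uniform factors. We may therefore assume that the sketch consists of the first $m$ rows and columns of $BA$, where $B\in\mathbb F^{d\times z}$ and $A\in\mathbb F^{z\times s}$ are uniform. Let $B'$ and $A'$ be their leading $z\times z$ blocks, and let $B''$ and $A''$ be the remaining blocks.

The sketch determines $B''A'$ and $B'A''$. Given $A'$ and $B'$, these products are independent, with entropies $(d-z)\operatorname{rank}A'$ and $(s-z)\operatorname{rank}B'$. Column $a$ of a uniform $z\times z$ matrix depends on the preceding columns with probability at most $q^{a-1-z}$. Each expected rank is thus at least $z-1/(q-1)$. ∎

Write $g\sim_Sg'$ if $g$ and $g'$ agree on $E_i$ for all $i\notin S$, and $g(E_S)=g'(E_S)$. Put $V_{<t}=\sum_{t'<t}\sum_{i\in S}V_{t',i}$.

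**Lemma 2.** We have $E_S\otimes M\subseteq V_{<L+1}$. If $g\sim_Sg'$, then for every $t\le L+1$ the maps $g$ and $g'$ have the same image on $V_{<t}$, and the same image on $\mathcal L_t\otimes M_{\ge t}+V_{<t}$.

*Proof.* Write $V_{<t}=V^\circ_{<t}\otimes M_{\ge t}$. Apply the identity

$$I-\Pi_1\cdots\Pi_{t-1}=\sum_{t'<t}\Pi_1\cdots\Pi_{t'-1}(I-\Pi_{t'})$$

to $E_i\otimes M_{<t}$ for $i\in S$. By (1), term $t'$ lands in the copy of $V_{t',i}$ inside $V^\circ_{<t}$. Hence

$$E_S\otimes M_{<t}\subseteq\mathcal L_t+V^\circ_{<t}.\tag{6}$$

Taking $t=L+1$ proves the first claim.

Call a subspace $V$ *closed* if $E_S\otimes M'\subseteq V\subseteq E\otimes M'$ for some subspace $M'\subseteq M$. In that case,

$$(g'-g)V\subseteq g(E_S)\otimes M'\subseteq gV.$$

So $g'V\subseteq gV$, and equality follows by symmetry.

By (6), $\mathcal L_t\otimes M_{\ge t}+V_{<t}$ is closed with $M'=M$. Next put $\widehat M_{t,i}=M_{<t}\otimes M_t^{(i)}\otimes M_{>t}$. Tensoring (6) gives $E_S\otimes\widehat M_{t,i}\subseteq V_{t,i}+V_{<t}$, while $V_{t,i}\subseteq E\otimes\widehat M_{t,i}$ by definition. Thus $V_{<t}$ is closed with $M'=\sum_{t'<t}\sum_{i\in S}\widehat M_{t',i}$. ∎

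**Lemma 3.** Consider one block of the protocol in which the dealer knows the coefficients. Let $S\ne\emptyset$ and $g\sim_Sg'$. Suppose that $x$ and $x'$ agree outside $S$ and that $\sum_igx_i=\sum_ig'x_i'$. Then $(g,x)$ and $(g',x')$ give identically distributed views.

*Proof.* Fix all the random linear maps. The pads in (2) make the messages independent and uniform on their spaces. By (2) and (3), the coalition's pads and $\kappa_0$ are determined by the messages, the coalition's inputs, $y$, and the visible maps

$$(\Lambda_t)_t,\qquad(\Theta^i_{t,t'})_{i\notin S}.$$

It therefore suffices to compare the laws of these maps.

Define $\mathcal N_t=\sum_{t'<t}\sum_{i\in S}\Gamma_{t'}\mathcal B_{t',i}$. This subspace does not depend on the $\gamma_{t'}$. Define recursively

$$\widetilde\Gamma_t=\Lambda_t+\sum_{t'<t}\sum_{i\notin S}\widetilde\Gamma_{t'}\Theta^i_{t',t}.$$

Given the visible $\Theta$'s, the families $(\widetilde\Gamma_t)$ and $(\Lambda_t)$ determine each other. Moreover,

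$$\widetilde\Gamma_t-\Gamma_t=\sum_{t'<t}\sum_{i\notin S}(\widetilde\Gamma_{t'}-\Gamma_{t'})\Theta^i_{t',t}-\sum_{t'<t}\sum_{i\in S}\Gamma_{t'}\Theta^i_{t',t}.$$

Condition on all $\Gamma_t$ and on the visible $\Theta$'s. By induction, the first sum maps into $\mathcal N_t$. The second is a uniform linear map into $\mathcal N_t$, and its randomness is not used at smaller $t$. The differences $\widetilde\Gamma_t-\Gamma_t$ are thus independent uniform maps into the spaces $\mathcal N_t$.

The $\Gamma_t$ are independent. So it remains to show that $\mathcal N_t$, and the law of $\Gamma_t$ modulo $\mathcal N_t$, are the same for $g$ and $g'$. This is clear for $t=1$. If $S$ contains a heavy client, then $\mathcal N_t=\mathcal Y$ for all $t\ge2$, and we are done.

Otherwise, for $t\ge2$,

$$\mathcal N_t=\sum_{i\in S}\mathcal B_{1,i}+gV_{<t}.$$

By Lemma 2, this space is the same for $g$ and $g'$. It has the form $\mathcal N_t^\circ\otimes M_{\ge t}$.

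For $2\le t\le L$, the map $g\gamma_t$ modulo $\mathcal N_t^\circ$ is a uniform surjection from $\mathcal L_t$ onto $(g\mathcal L_t+\mathcal N_t^\circ)/\mathcal N_t^\circ$. This holds because $\mathrm{GL}(\mathcal L_t)$ acts transitively on such surjections. The target is the same for $g$ and $g'$ by Lemma 2.

Finally, $g-g'$ maps $E\otimes M$ into $g(E_S)\otimes M$, which lies in $\mathcal N_{L+1}$ by Lemma 2. This settles $t=L+1$. ∎

**Lemma 4.** Let $S\ne\emptyset$, and let $C,C'$ agree outside $S$. Suppose that, with known coefficients, two inputs with coefficients $C$ and $C'$ give identically distributed views. Then they still do after the table construction of Section 3.1.

*Proof.* Condition on $\sigma$ and on all labelled keys. In the preliminary rounds, $C+\Sigma$ and the coalition's table shares are independent and uniform. The published honest shares are uniform subject to all shares summing to $\sigma(C)$. This part of the view can therefore be generated from $\sigma(C)$ and the coalition's inputs.

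Couple the run on $C$ with permutation $\sigma$ to the run on $C'$ with permutation $\sigma\circ(C\ C')$. Both runs select the label $\sigma(C)$, and the views under that label have the same law by hypothesis. If $C\ne C'$, the unused keys under the label $\sigma(C')$ were prepared for $C'$ in one run and for $C$ in the other. The coalition's parts of them have the same law, since keys are part of the view. All other labels have the same coefficients in both runs. Given $\sigma$, keys under different labels are independent, so the full views have the same law. ∎

**Lemma 5.** LoRA sketches can be aggregated with $(h,0)$-security on all inputs, at upload rates $r_i+2m/h$ and download rate $2R/h$. Shuffling is possible with the same security and $U_i+D_i\le(1+4N/h)b+O_N(1)$.

*Proof.* By grouping rows, we may work over an extension field $\mathbb K$ containing distinct elements $a_1,\dots,a_N$. Let $\ell=\lceil h/2\rceil$ and $\mu_i=(1,a_i,\dots,a_i^{\ell-1})^\top$, and let $\nu_i$ be $\mu_i$ in reverse order.

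If $|S|\ge h$, then $|S|\ge2\ell-1$. By Vandermonde invertibility, there are scalars $c_i$ such that $\sum_{i\in S}c_ia_i^e$ equals $1$ for $e=\ell-1$ and $0$ for all other $0\le e\le2\ell-2$. Equivalently, $\sum_{i\in S}c_i\nu_i\mu_i^\top=I$.

Suppose first that the dealer knows $g$. For a block $x\in\mathbb K^R\otimes\mathbb K^\ell$, the clients upload their parts of $\hat x=x+\kappa$. Client $i$ then downloads $\mu_i^\top\hat x\in\mathbb K^R$ and returns $w_i=\Theta_i\mu_i^\top\hat x+\kappa_i'\in\mathbb K^m$. The pads and the matrices $\Theta_i$ are independent and uniform. The federator holds

$$\Lambda=g\otimes I-\sum_i\Theta_i\otimes\nu_i\mu_i^\top,\qquad\kappa_0=g\kappa+\sum_i\kappa_i'\otimes\nu_i,$$

and outputs $\Lambda\hat x+\sum_iw_i\otimes\nu_i-\kappa_0=gx$.

Replacing $g$ by $g'$, and each honest $\Theta_i$ by $\Theta_i+c_i(g'-g)$, leaves $\Lambda$ unchanged. So the law of the visible maps does not depend on $g$. As in Lemma 3, the rest of the view is determined by uniform uploads, the coalition's inputs and the output.

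For LoRA, apply Lemma 4 to each sketch. For shuffling, take $m=R=N$ and let the dealer choose $g$ as a uniform permutation. The output is then a uniform ordering of the items. Counting symbols gives the stated costs. ∎

### B.1 Proof of Theorem 1

Draw all tokens independently and uniformly. For a set $S$ of clients, let $\tau_S$ be the ordered list of messages sent or received by its members. For $i\notin J$, define

$$\iota_i=I(X_i;\tau_J\mid X_J,K).$$

The inputs $X_i$, $i\notin J$, are independent given $(X_J,K)$. Given $(X_J,K)$, the downloads of $J$ also determine its uploads. Hence

$$\sum_{i\notin J}\iota_i\le I(X_{-J};\tau_J\mid X_J,K)\le D_J.\tag{7}$$

Fix $i\notin J$ and put $S=J\cup\{i\}$. Let $T=(T_1,\dots,T_z)$ consist of the $r_i$ tokens of client $i$, followed by $z-r_i$ tokens of $J$. Let $T'$ be the remaining tokens of $J$. Set

$$O=(K_{-S},T'),\qquad W=(K_S,X_S).$$

The variable $O$ does not contain the outside inputs $X_{-S}$.

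**Step 1: The messages of $S$ reveal the honest sum.** Given $O$, the variables $W$ and $X_{-S}$ are independent. Each upload in $\tau_S$ is a function of $W$ and the preceding part of $\tau_S$. Each download is a function of $(O,X_{-S})$ and that preceding part. Fixing a prefix of $\tau_S$ therefore imposes separate conditions on $W$ and on $X_{-S}$. Consequently,

$$W\text{ and }X_{-S}\text{ are independent given }O\text{ and any prefix of }\tau_S.\tag{8}$$

Let $F=\sum_{a\le z}\phi(T_a)$. From $(O,\tau_S,X_{-S})$ one can compute the federator's output and subtract the contributions of all tokens other than $T$. This recovers $F$ with error probability at most $\varepsilon'$. Since $F$ is a function of $W$, (8) gives $H(F\mid O,\tau_S)=H(F\mid O,\tau_S,X_{-S})$. Also, $F$ is independent of $O$ and takes at most $|\mathcal T|^z$ values. Fano's inequality yields

$$I(T;\tau_S\mid O)\ge\eta_z-\varepsilon'z\log|\mathcal T|-H_{\mathrm b}(\varepsilon').\tag{9}$$

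**Step 2: Removing client $i$ loses at most its upload.** For a message $w$, let $\tau_S^{<w}$ and $\tau_J^{<w}$ be the parts of the two transcripts that precede it.

Expand $I(W;\tau_S\mid O)$ by the chain rule. Downloads contribute zero by (8). Each upload is determined by $W$ and the past. Thus

$$I(W;\tau_S\mid O)=\sum_{w\text{ sent by }S}H(w\mid\tau_S^{<w},O).$$

In the corresponding expansion for $\tau_J$, downloads contribute nonnegative terms. Uploads of $J$ are determined by $W$ and the past of $\tau_J$. Therefore

$$I(W;\tau_J\mid O)\ge\sum_{w\text{ sent by }J}H(w\mid\tau_J^{<w},O)\ge\sum_{w\text{ sent by }J}H(w\mid\tau_S^{<w},O).$$

Subtracting leaves only the uploads of $i$, so $I(W;\tau_S\mid\tau_J,O)\le U_i$. Since $T$ is a function of $W$,

$$I(T;\tau_S\mid O)\le I(T;\tau_J\mid O)+U_i.\tag{10}$$

**Step 3: The messages of $J$ treat all tokens alike.** Permuting the entries of $T$ preserves their law, the output, and membership in $\mathcal G$. The pair $(K_{-S},\tau_J)$ belongs to the coalition's view, and $|S|\ge h$. Permuting $T$ within the tuple $(T,O,\tau_J)$ therefore changes the law of that tuple by at most $\varepsilon'$ in total variation.

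By (5), every $r_i$-subset $Q$ of $[z]$ satisfies

$$I(T_Q;\tau_J\mid T_{[z]\setminus Q},O)\le I(X_i;\tau_J\mid X_J,K_{-S})+\varepsilon'r_i\log|\mathcal T|+H_{\mathrm b}(\varepsilon').$$

The mutual information on the right is at most $\iota_i$, because $X_i$ is independent of $(X_J,K)$. The tokens in $T$ are independent and uniform given $O$. Averaging over $Q$ and applying (4) gives

$$I(T;\tau_J\mid O)\le\frac z{r_i}\Big(\iota_i+\varepsilon'r_i\log|\mathcal T|+H_{\mathrm b}(\varepsilon')\Big).\tag{11}$$

Combining (9)–(11) and using $1+z/r_i\le2z$, we obtain

$$\iota_i\ge\frac{r_i}z(\eta_z-\Delta_z-U_i).$$

Also $\iota_i\ge0$. Summing over $i\notin J$ and applying (7) proves the theorem. ∎

### B.2 Proof of Theorem 2

Correctness is (3). For privacy, take two inputs in general position that agree outside $S$ and have the same sketches. Then $\sum_{i\in S}B_iC_i$ is the same for both. In each input, the honest columns of $B$ are linearly independent, so the row space of this sum is $g(E_S)$. Hence $g\sim_Sg'$. Lemma 3 applies to every block, and Lemma 4 removes the dealer's knowledge of $C$. The independent run for $Z$ is treated in the same way.

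We count message lengths per row of a block. By (1) and the choice of $p_t$,

$$\dim\mathcal B_t\le m_{t-1}\dim M,\qquad\frac{\dim M_t^{(i)}}{\dim M_t}\le\min\Big(1,\frac{r_i}{m_t}\Big)\qquad(t\in[L]).$$

A light client therefore uploads $r_i$ at level $L+1$, and at most $\min(m_{t-1},2r_i)$ at level $t\le L$. At most $\log_2(m/r_i)$ levels have $m_{t-1}>2r_i$. The other levels contribute a geometric series of sum at most $4r_i$. The total is at most $\lambda_i$.

A heavy client uploads $m$. Every client downloads at most $r_{\mathcal I}+\sum_{t\ge2}m_{t-1}\le r_{\mathcal I}+m$.

Pad the last block with zeros, and make client $i$ light in a fraction $\alpha_i$ of the blocks, rounded down. Padding, rounding and the preliminary rounds cost an amount bounded in terms of $R$ and $m$. There are $L+3$ rounds. ∎

### B.3 Proofs of the corollaries

*Corollary 1.* General position is invariant under permutations of tokens. Apply Theorem 1 with $J=\{j\}$ and $z=m$. Here $\log|\mathcal T|=d+s$ and $\varepsilon'\to0$, so $\Delta_m=o(d+s)$. Lemma 1 gives (a).

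In (b), part (a) gives the lower bound $nk(1-\theta-1/m)$. For the upper bound, put $\lambda=k(5+2\log_2(m/k))=o(m)$. Apply Theorem 2 with $\alpha_i=(1-\theta)/(1-\lambda/m)$ for the weak clients and $\alpha_i=0$ for the others. These values eventually lie in $[0,1]$. The weak clients upload at rate at most $\theta m$, and the download rate is at most $m+(1-\theta+o(1))nk$. ∎

*Corollary 2.* Put $t=\max(n,h)-1$ and $z=nk$. Drop the positive parts in Theorem 1 and average over all sets $J$ of size $t$. This gives

$$\bar U+\frac{nt}{N-t}\,\bar D\ge\eta_{nk}-\Delta_{nk}.\tag{12}$$

In (a), we have $nt\le N$ and $t\le N/2$, so the coefficient is at most $2$. If $h\le n$, then $(n+1)t=n^2-1\le N$, so it is at most $1$.

The lower bounds in (b) follow from (a) and Lemma 1. If $n=\lfloor m/k\rfloor$, masking has rate $m\le2nk$. Otherwise $n=\lfloor N/h\rfloor$, and Lemma 5 gives rate at most $k+4kN/h\le9nk$.

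For (c), set all but one token of every client to zero, and use (12) with $k=1$. For every fixed $n$, it gives $\liminf\bar U\ge\eta_n$. The sketches of matrices of rank at most one include zero and generate the additive group of all sketches. The corresponding random walk thus converges to the uniform distribution on that finite group. Hence $\eta_n\to m(d+s-m)$. ∎

*Corollary 3.* A multiset of $n$ items has at most $n!$ orderings, so $\eta_n\ge n(b-\log n)$. The choice of $n$ ensures $n\max(n,h)\le N$. Corollary 2(a) with $k=1$ gives the lower bound, and Lemma 5 gives the upper bound. ∎

### B.4 Proof of Theorem 3

For the upper bound, the dealer assigns the clients distinct positions uniformly at random. Each client puts its item at its position in an otherwise zero list, and uploads the list under zero-sum masks. This costs $N^2b$ symbols.

For the lower bound, fix the keys $K$ and consider the linear part of the protocol, obtained by deleting all constant terms. Let $e_a\otimes v$ denote the list with $v$ at position $a$ and zeros elsewhere.

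Let $\mathcal V_i(K)$ be the space of changes to the output list that can be caused by adding arbitrary disturbances to the uploads of client $i$. Its dimension is at most $U_i$. It contains $e_{\pi(i)}\otimes\mathbb F^b$, since changing the item of $i$ is such a disturbance. Define

$$a_{ij}(K)=\dim\{v:e_{\pi(j)}\otimes v\in\mathcal V_i(K)\}.$$

Different positions give independent subspaces, so

$$U_i\ge b+\sum_{j\ne i}a_{ij}(K).\tag{13}$$

Let $\mathcal Z_j(K)$ be the space of inputs $x$ with $x_j=0$ on which client $j$ receives only zeros. Let $c_{ij}(K)$ be the dimension of its projection onto item $i$. Then

$$\sum_{i\ne j}c_{ij}(K)\ge\dim\mathcal Z_j(K)\ge(N-1)b-D_j.\tag{14}$$

Fix $i\ne j$ and an input with distinct items. Apply perfect privacy of the original protocol to this input and to the input with items $i$ and $j$ exchanged. We can couple two key tuples $K,K'$, each with the dealer's law, so that the views for $S=\{i,j\}$ coincide. The keys then agree outside $\{i,j\}$. The output lists also agree, so $\pi'=\pi\circ(i\ j)$.

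Run the linear part under $K'$ on any $x\in\mathcal Z_j(K')$. Client $j$ has zero input and receives only zeros, so it sends only zeros. It would do the same under $K_j$. This run is therefore also a run under $K$ in which only the uploads of $i$ are disturbed.

Its output differs from the undisturbed output under $K$ by $(e_{\pi(j)}-e_{\pi(i)})\otimes x_i$. It follows that $e_{\pi(j)}\otimes x_i\in\mathcal V_i(K)$. Thus $a_{ij}(K)\ge c_{ij}(K')$, and so $\mathbb E\,a_{ij}\ge\mathbb E\,c_{ij}$.

Taking expectations in (13) and (14) and summing gives

$$\sum_iU_i\ge Nb+N(N-1)b-\sum_jD_j=N^2b-\sum_jD_j .$$

This completes the proof. ∎
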